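\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\textbf{Lower Bounds and Layered Sample Reweighting for Non-Convex Minimization Beyond Uniform Convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Finding an $\epsilon$-stationary point of a smooth function takes on the order of $\epsilon^{-4}$ stochastic gradient queries under bounded variance, and $\epsilon^{-6}$ under the Blum-Gladyshev (BG-0) condition, where the noise grows with distance. We ask how many independent \emph{samples} are needed when samples may be reused. In dimension $p$ and at noise level $\sigma$, uniform convergence of gradients gives $\tO(p\sigma^2/\epsilon^2)$. We show that the dimension can be moved to a lower-order term. If the noise has $r$ moments, then $\tO(\sigma^2/\epsilon^2+p(\sigma/\epsilon)^{r/(r-1)})$ samples suffice, and the first term is necessary. For bounded noise, the rate $\sqrt{p/n}$ thus improves to $1/\sqrt n+p/n$. Under BG-0 with any $r>2$, the sample complexity is $\widetilde\Theta(\epsilon^{-4})$ in all dimensions up to a power of $1/\epsilon$. The smoothness constant enters only through logarithms, and the bound extends to weakly convex and general Lipschitz objectives. These results follow from a sharp theorem on adaptive data analysis. An algorithm that keeps $M$ bits of state can have $k$ bounded statistical queries answered to accuracy $\alpha$ from $\tO(1/\alpha^2+M/\alpha)$ samples, with only polylogarithmic dependence on $k$. This is optimal up to logarithmic factors whenever $k\ge M^2$.
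\end{abstract}

\section{Introduction}
This paper studies the amount of data needed to find an $\epsilon$-stationary point of
\begin{equation}
\min_{x\in\R^p} f(x)=\E_{\xi\sim P}[\tilde f(x,\xi)],
\end{equation}
where $f$ may be non-convex and $f(x_0)-\inf f\le\Delta$ at a given initial point $x_0$. An algorithm draws $n$ independent samples $\xi_1,\dots,\xi_n$ from $P$. It may then evaluate the stochastic gradients $g(x,\xi_i)$ at any points it chooses.

The Blum-Gladyshev condition lets the variance of $g(x,\xi)$ grow quadratically in $\|x-x_0\|$ \cite{amw}. We state it with a general moment. The usual condition is the case $r=2$.

\begin{assumption}[BG-0 Oracle with $r$ Moments]\label{as:oracle}
For some $r\in[2,\infty]$ and $B_v,b_v\ge0$, at every point $x$ where $f$ is differentiable,
\begin{equation}
\E[g(x,\xi)]=\nabla f(x),\qquad \|g(x,\xi)-\nabla f(x)\|_{L^r}^2\le B_v^2\|x-x_0\|^2+b_v^2 .
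\end{equation}
The map $g$ is measurable. It need not be continuous in $x$.
\end{assumption}

A descent method can travel a distance of order $\Delta/\epsilon$ before it reaches an $\epsilon$-stationary point. The relevant noise level is therefore
\begin{equation}\label{eq:sigma}
\sigma:=\epsilon+b_v+B_v\Delta/\epsilon .
\end{equation}
Fazla, Kaya, Upadhyay and Hashemi \cite{fazla}, extending \cite{arjevani}, showed that the dimension-free oracle complexity for $L$-smooth $f$ and $r=2$ is of order $L\Delta\sigma^2/\epsilon^4$. This is $\epsilon^{-6}$ when $B_v>0$. It is the product of $L\Delta/\epsilon^2$ descent steps and $\sigma^2/\epsilon^2$ queries per step, and the methods that attain it draw new data at every step.

In practice one makes many passes over a single dataset, and the difficulty is that the iterates overfit it. The standard remedy is to estimate $\nabla f$ uniformly over the search region, which takes $\tO(p\sigma^2/\epsilon^2)$ samples \cite{mei,foster}. Both approaches pay a large multiple of the $\sigma^2/\epsilon^2$ samples needed for one gradient: the first pays the number of steps, and the second pays the dimension. It is natural to ask whether one of these two factors must be paid.

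\subsection{Contributions}
We show that neither factor is needed in the leading term once $r>2$. An iterate in $\R^p$ carries $\tO(p)$ bits about the data, which is enough to bias one empirical mean by $\sqrt{p/n}$. However, it cannot keep producing \emph{new} biases of this size, because new information about the data reaches it only through the answers it receives. A procedure that learns the current biases and cancels them is therefore rarely wrong. Our procedure, \underline{L}ayered \underline{A}uditing of \underline{SA}mples with \underline{G}eometric \underline{N}ested \underline{A}mnesia (LASAGNA), is given in Algorithm~\ref{alg}. Write $r^*=r/(r-1)$, so that $r^*=1$ when $r=\infty$.

\begin{itemize}[leftmargin=*]
\item \textbf{Optimal Data Reuse for Iterative Algorithms:} LASAGNA answers $k$ adaptive statistical queries from any algorithm with $M$ bits of state, each to accuracy $\alpha$, using $\tO(\alpha^{-2}+M\alpha^{-r^*})$ samples. We prove a matching lower bound for every $r$ when $k\ge M^2$. A union bound over states gives $M\alpha^{-2}$, and any mechanism that is valid without a memory bound needs $\Omega(\sqrt k/\alpha)$ samples.

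\item \textbf{Stationarity Beyond Uniform Convergence:} A polynomial-time method finds an $\epsilon$-stationary point of a smooth function from $\tO(\sigma^2/\epsilon^2+p(\sigma/\epsilon)^{r^*})$ samples. Up to logarithms, this is optimal in $\epsilon$, $\Delta$, $B_v$ and $b_v$ whenever $p\le(\sigma/\epsilon)^{2-r^*}$. Stationary points of the empirical risk do not attain this rate.

\item \textbf{Other Geometries:} The same bound holds for weakly convex functions and for Goldstein stationarity of Lipschitz functions. Under the Polyak-{\L}ojasiewicz condition, the factor $L/\mu$ in the bound of \cite{fazla} becomes polylogarithmic.
\end{itemize}

Table~\ref{tab} compares the bounds. Remark~\ref{rem:scope} describes what remains unresolved.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Approach & Samples & $B_v=0$ & $B_v>0$\\
\midrule
One pass \cite{ghadimi,fazla} & $L\Delta\sigma^2/\epsilon^4$ & $\epsilon^{-4}$ & $\epsilon^{-6}$\\
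One pass, mean-square smooth \cite{spider,fazla} & $\bar L\Delta\sigma/\epsilon^3+\sigma^2/\epsilon^2$ & $\epsilon^{-3}$ & $\epsilon^{-4}$\\
Uniform convergence \cite{mei,foster} & $p\sigma^2/\epsilon^2$ & $p\epsilon^{-2}$ & $p\epsilon^{-4}$\\
Theorem~\ref{thm:smooth} & $\sigma^2/\epsilon^2+p\sigma/\epsilon$ & $\epsilon^{-2}+p\epsilon^{-1}$ & $\epsilon^{-4}+p\epsilon^{-2}$\\
Lower bound, Theorem~\ref{thm:lb} & $\sigma^2/\epsilon^2$ & $\epsilon^{-2}$ & $\epsilon^{-4}$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for smooth $f$ and $r=\infty$, up to logarithmic factors. The second row also assumes that the oracle is mean-square smooth with constant $\bar L$.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Notation:} For a function $q$ on the sample space $\Xi$, we write $Pq=\E[q(\xi)]$. For a random vector $Z$, $\|Z\|_{L^r}$ is the $L^r$ norm of its Euclidean length. The symbols $\tO$ and $\widetilde\Theta$ hide fixed powers of logarithms of the problem parameters and of the inverse failure probability.

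\section{Related Work}
\noindent\textbf{Oracle complexity.} The rates $\epsilon^{-4}$ and $\epsilon^{-3}$ under bounded variance are attained in \cite{ghadimi,spider} and shown to be optimal in \cite{arjevani}. Their BG-0 counterparts are due to \cite{fazla}, and single-sample methods are analyzed in \cite{upadhyay,wu}. One-pass methods use $\mathcal O(\epsilon^{-4})$ samples for weakly convex functions \cite{davis} and $\mathcal O(\delta^{-1}\epsilon^{-3})$ samples for $(\delta,\epsilon)$-Goldstein stationarity \cite{cutkosky}. Lower bounds on the number of gradient evaluations do not limit how few distinct samples those evaluations can involve.

\medskip\noindent\textbf{Uniform convergence.} Rates of order $\sqrt{p/n}$ for gradients of non-convex risks appear in \cite{mei,foster}. The latter also gives dimension-free rates for structured models. For non-smooth convex risks, \cite{areces} obtains $\sqrt{p/n}$ for exact subdifferential stationarity, which is stronger than the non-smooth criteria used here.

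\medskip\noindent\textbf{Adaptive data analysis.} Differential privacy answers $k$ bounded queries from an unrestricted analyst with $\tO(\sqrt k/\alpha^2)$ samples \cite{dwork,bassily}. Fingerprinting attacks show that $\Omega(\sqrt k/\alpha)$ samples are needed \cite{hardtullman,steinke}. The gap in $\alpha$ is studied in \cite{nissim,lyu} and most recently in \cite{gribelyuk}; we make no claim about that regime. For gradient descent, $k\asymp pL\Delta/\epsilon^2$ and $\alpha\asymp\epsilon/\sigma$. Even a mechanism that meets the $\sqrt k/\alpha$ lower bound would thus use $\sqrt{pL\Delta}\,\sigma/\epsilon^2$ samples, which is polynomial in $L$ and keeps $p$ in front of $\epsilon^{-2}$. Restricted analysts, including dynamical systems and gradient descent, are studied in \cite{zrnic,livni}. For analysts restricted only by their memory, we know of no earlier bound that improves on $M/\alpha^2$ while remaining polylogarithmic in $k$.

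\medskip\noindent\textbf{Borrowed techniques.} Reweighting a sample to match known means is calibration in the sense of \cite{deville}. Learning weights from detected mistakes is the idea behind private multiplicative weights \cite{hardtrothblum}. Holdout tests and description-length arguments come from \cite{holdout}. Our comparison of adjacent layers uses the unit energy gain of least mean squares \cite{hassibi}. The reduction from vector means to scalar queries is due to \cite{fgv}. The additional ingredient here is a nested schedule of forgetting, which stops the analyst from using the mechanism as extra memory.

\section{Lower Bounds with Sample Reuse}\label{sec:lower}
We begin with a bound that holds however often the samples are evaluated.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $f$ exists and is $L$-Lipschitz on $\R^p$.
\end{assumption}

\begin{theorem}[Lower Bound for Stationarity]\label{thm:lb}
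Let $p\ge1$, $\epsilon^2\le L\Delta/96$ and $b_v+B_v\Delta/\epsilon\ge144\epsilon$. There are two $6\epsilon$-Lipschitz instances with initial gap at most $\Delta$, satisfying Assumption~\ref{as:oracle} with $r=\infty$ and Assumption~\ref{as:smooth}, for which the following holds. Suppose that on each of them, with probability at least $2/3$, an algorithm returns a point at distance less than $\Delta/(96\epsilon)$ from $\{x:\|\nabla f(x)\|\le\epsilon\}$. Then $n=\Omega(\sigma^2/\epsilon^2)$.
\end{theorem}

Appendix~\ref{app:lb} gives the proof, a two-point argument that corresponds to the estimation term in \cite{arjevani,fazla}. The allowance for nearby points makes the bound apply to the non-smooth criteria of Section~\ref{sec:nonsmooth} as well.

Solving the empirical problem does not attain this bound. The next statement, proved in Appendix~\ref{app:erm}, is a version of Freedman's paradox \cite{freedman}.

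\begin{proposition}[Lower Bound for Empirical Stationary Points]\label{prop:erm}
Let $2\le p\le n+1$. There is a smooth loss whose gradient satisfies Assumption~\ref{as:oracle} with $r=\infty$, $B_v=0$ and $b_v=2$, and whose risk $f$ is a $1$-smooth convex quadratic, such that
\begin{equation}
\E\Big[\inf\Big\{\|\nabla f(x)\|:\ \textstyle\sum_{i=1}^n\nabla\tilde f(x,\xi_i)=0\Big\}\Big]\ge\frac1{10}\sqrt{\frac{p-1}{n}} .
\end{equation}
\end{proposition}

We will instead run a descent method on the population and supply it with estimated gradients. The following definition describes this task for any iterative algorithm.

\begin{definition}[Bounded-Memory Analyst]\label{def:analyst}
An $(M,k,r)$-analyst has states $z_t\in\{0,1\}^M$, with $z_1$ fixed. In round $t\le k$ it asks a query $q_t=Q_t(z_t):\Xi\to\R$, receives an answer $a_t$, and moves to $z_{t+1}=F_t(z_t,a_t)$. The measurable maps $Q_t,F_t$ are arbitrary and may depend on $P$, subject to $\|Q_t(z)\|_{L^r}\le1$ for all $t,z$.

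A mechanism holds $n$ independent samples and sees each query only through its values on them. It is $(\alpha,\beta)$-accurate if, for every $P$ and every such analyst, $\max_t|a_t-Pq_t|\le\alpha$ with probability at least $1-\beta$.
\end{definition}

Randomized analysts are covered by conditioning on their random bits, which do not count toward $M$.

\begin{theorem}[Lower Bound for Bounded-Memory Analysts]\label{thm:lbmem}
There is an absolute constant $C$ such that for $k,M\ge C$, $r\in[2,\infty]$ and $\alpha\le1/40$, every $(\alpha,1/10)$-accurate mechanism has
\begin{equation}
n=\Omega\Big(\frac1{\alpha^2}+\frac{\min\{\sqrt k,\ M/\log M\}}{\alpha^{r^*}}\Big).
\end{equation}
\end{theorem}

The argument in Appendix~\ref{app:lbmem} adapts the interactive fingerprinting attack of \cite{steinke}. The attack needs to store only one integer score for each candidate sample.

\section{Layering the LASAGNA}\label{sec:alg}
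LASAGNA works in attempts. Each attempt uses $J$ fresh blocks $\mathcal S_1,\dots,\mathcal S_J$ of $m$ samples, with empirical distributions $\hat P_1,\dots,\hat P_J$. \emph{Layer} $j$ keeps a function $\lambda_j:\Xi\to\R$ and estimates the mean of a query $q$ by
\begin{equation}\label{eq:v}
v_j=\hat P_j\big[w(\lambda_j)\,q\big],\qquad w(u)=1+\max\{-1,\min\{u,1\}\}.
\end{equation}
Only the values of $\lambda_j$ on $\mathcal S_j$ are stored. \emph{Link} $j\le J-1$ joins layers $j$ and $j+1$, and it is \emph{violated} if $d_j=v_j-v_{j+1}$ satisfies $|d_j|>\tau$. Layer $1$ answers the query once no link is violated. The top layer is a plain holdout, with $\lambda_J=0$.

When a link is violated, its lower layer is trained toward its upper layer. The upper layer may be the one in error, so the training step continues upward with probability $1/2$ at each link. Because of this random audit, errors add across the layers instead of doubling. Each layer is consulted about half as often as the one below it, and nothing about the top block is revealed before the attempt ends.

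The functions $\lambda_j$ are sums of past queries, so they can accumulate far more than $M$ bits about the data. We therefore erase layer $j$, together with all the layers below it, after every $M$ steps that involve layer $j$ or a higher one. Between two erasures, everything the lower part of the system knows about $\mathcal S_j$ comes from one state of the analyst and from at most $M$ short messages.

For $\alpha,\beta\in(0,1/2]$, the parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
J=\lceil\log_2k\rceil+2,\qquad \gamma=\frac{\alpha}{60J^2},\qquad \tau=30J\gamma,\qquad A=\Big(\frac2\alpha\Big)^{1/(r-1)},\qquad W_j=2^{J-1-j},\\
\beta_0=\beta^2\gamma^4,\qquad Z=81J2^J\gamma^{-6},\qquad \ell=\ln\frac{12JZ^3}{\beta_0},\qquad m=\Big\lceil\frac{8\ell}{\gamma^2}+\frac{14A\ell M}{\gamma}\Big\rceil .
\end{gathered}
\end{equation}
Note that $1\le A\le1/\gamma$. We write $[u]$ for $u$ rounded toward zero to a multiple of $\gamma^2$.

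\begin{algorithm}[t]
\caption{Layered Auditing of SAmples with Geometric Nested Amnesia (LASAGNA)}
\label{alg}
\begin{algorithmic}[1]
\FOR{attempt $=1,\dots,\lceil\log_2(2/\beta)\rceil$}
\STATE Take fresh blocks $\mathcal S_1,\dots,\mathcal S_J$. Set all functions $\lambda_j$ and all counters $c_j,V_j$ to zero.
\REPEAT
\STATE Clip the pending query to $[-A,A]$, call the result $q$, and compute $v_1,\dots,v_J$ by \eqref{eq:v}.
\IF{no link is violated}
\STATE Answer $[v_1]$ and set $h=0$. Receive the next query, or halt if there is none.
\ELSE
\STATE Let $i$ be the highest violated link. Draw an integer $\Gamma\ge0$ with $\mathbb P(\Gamma\ge u)=2^{-u}$, and set $h=\min\{i+\Gamma,J-1\}$.
\STATE For $j=i,\dots,h$, train link $j$: set $\lambda_j\gets\lambda_j-\frac14[d_j]\,q$ and $V_j\gets V_j+1$.
\ENDIF
\STATE Increase $c_j$ by one for every $j\le\min\{h+1,J-1\}$.
\STATE If some $c_j=M$, take the largest such $j$ and reset $\lambda_1,\dots,\lambda_j$ and $c_1,\dots,c_j$ to zero.
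\UNTIL{$V_j=W_j$ for some $j\le J-1$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Upper Bounds with Sample Reuse}\label{sec:upper}
\subsection{Optimal Complexity for Bounded-Memory Analysts}
Our main theorem matches Theorem~\ref{thm:lbmem} up to logarithmic factors when $k\ge M^2$. Its proof occupies Appendix~\ref{app:main}.

\begin{theorem}[Accuracy of LASAGNA]\label{thm:main}
Let $M,k\ge1$, $r\in[2,\infty]$ and $\alpha,\beta\in(0,1/2]$. With the parameters \eqref{eq:par}, LASAGNA is $(\alpha,\beta)$-accurate against $(M,k,r)$-analysts and uses
\begin{equation}
n=\mathcal O\Big(\Big(\frac{\log^5(2k)}{\alpha^2}+\frac{M\log^3(2k)}{\alpha^{r^*}}\Big)\log\frac{k}{\alpha\beta}\,\log\frac1\beta\Big)
\end{equation}
samples. It evaluates each query at most once on each sample, and performs $\mathcal O(kn)$ further arithmetic operations.
\end{theorem}

\subsection{Optimal Complexity under Smoothness}
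Normalized gradient descent on a lattice is an analyst with $\tO(p)$ bits of state. Running it through LASAGNA gives the following result, proved in Appendix~\ref{app:smooth}.

\begin{theorem}[Sample Complexity under Smoothness]\label{thm:smooth}
Let Assumptions~\ref{as:oracle} and~\ref{as:smooth} hold. There is an algorithm that, with probability at least $1-\beta$, returns $x$ with $\|\nabla f(x)\|\le\epsilon$ using
\begin{equation}\label{eq:n}
n=\tO\Big(\frac{\sigma^2}{\epsilon^2}+p\Big(\frac\sigma\epsilon\Big)^{r^*}\Big)
\end{equation}
samples. It makes at most $1+8L\Delta/\epsilon^2$ passes over them.
\end{theorem}

When $B_v=0$ and $n$ exceeds $p$ by a polylogarithmic factor, this is the rate
\begin{equation}
\|\nabla f(x)\|=\tO\Big(\frac{b_v}{\sqrt n}+b_v\Big(\frac pn\Big)^{1-1/r}\Big).
\end{equation}
In general, in the parameter range of Theorem~\ref{thm:lb}, the minimax sample complexity is
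\begin{equation}
\widetilde\Theta\Big(\frac{B_v^2\Delta^2}{\epsilon^4}+\frac{b_v^2}{\epsilon^2}\Big)\qquad\text{whenever}\qquad p\le(\sigma/\epsilon)^{2-r^*}.
\end{equation}
In this range the method makes $\tO(L\Delta\sigma^2/\epsilon^4)$ gradient evaluations, as the one-pass methods do. The saving in data thus costs only logarithmic factors in oracle calls.

\begin{remark}\label{rem:scope}
At $r=2$, the bound \eqref{eq:n} is no better than uniform convergence, and Theorem~\ref{thm:lbmem} shows that no general mechanism for long runs can improve it. That theorem concerns mechanisms that must serve every analyst. We do not prove that the second term of \eqref{eq:n} is necessary for stationarity itself. For very large $p$ the one-pass bounds are smaller.
\end{remark}

\subsection{Complexity under Global Curvature}
\begin{assumption}[Polyak-{\L}ojasiewicz Condition]\label{as:pl}
For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$.
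\end{assumption}

This covers the $\mu$-star-convex functions of \cite{fazla}. The condition shortens the trajectory and so lowers the noise level.

\begin{theorem}[Sample Complexity under the PL Condition]\label{thm:pl}
Let Assumptions~\ref{as:oracle}, \ref{as:smooth} and~\ref{as:pl} hold, and put $\nu=1+(b_v^2+B_v^2\Delta/\mu)/(\mu\epsilon)$. Then $\tO(\nu+p\,\nu^{r^*/2})$ samples suffice to find $x$ with $f(x)-\inf f\le\epsilon$ with probability at least $1-\beta$.
\end{theorem}

See Appendix~\ref{app:pl} for the proof. The corresponding one-pass bound in \cite{fazla} is $\tO(\nu L/\mu)$.

\subsection{Optimal Complexity without Smoothness}\label{sec:nonsmooth}
Since $L$ enters \eqref{eq:n} only through logarithms, smoothing is nearly free. We use two standard criteria \cite{cutkosky,davis}. A point $x$ is $(\delta,\epsilon)$-Goldstein stationary if the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$ contains a vector of norm at most $\epsilon$. If $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$, then $f$ is $\rho$-weakly convex, and stationarity is measured through the Moreau envelope $\varphi(x)=\min_y\{f(y)+\rho\|y-x\|^2\}$.

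\begin{theorem}[Sample Complexity for Lipschitz and Weakly Convex Functions]\label{thm:lip}
Let Assumption~\ref{as:oracle} hold and let $f$ be $G$-Lipschitz. With probability at least $1-\beta$, the number of samples in \eqref{eq:n} suffices to find a $(\delta,\epsilon)$-Goldstein stationary point. If $f$ is also $\rho$-weakly convex, it suffices to find $x$ with $\|\nabla\varphi(x)\|\le\epsilon$. The parameters $G$, $1/\delta$ and $\rho$ enter the sample size only through logarithms, and the number of gradient evaluations is polynomial in all parameters.
\end{theorem}

Appendix~\ref{app:lip} contains the proof. For $G\ge6\epsilon$, Theorem~\ref{thm:lb} shows that the first term of \eqref{eq:n} is again necessary, provided that $\delta<\Delta/(96\epsilon)$ in the first case and $\epsilon^2\le\rho\Delta/96$ in the second.

\section{Conclusion}
We determined, up to logarithmic factors, how much data a general mechanism needs to serve a long-running algorithm with bounded state. As a consequence, when the noise has more than two moments, the leading term in the sample complexity of stationarity is the cost of estimating one gradient. The number of steps contributes logarithms, and the dimension contributes a lower-order term. It remains open whether that term can be made sublinear in $p$ while keeping the logarithmic dependence on $L$.

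\begin{thebibliography}{99}\small
\bibitem{amw} A. Alacaoglu, Y. Malitsky, and S. J. Wright. Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951, 2025.
\bibitem{areces} F. Areces, J. C. Duchi, and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem{cutkosky} A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{davis} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
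\bibitem{deville} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 1992.
\bibitem{holdout} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{fazla} A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.
\bibitem{fgv} V. Feldman, C. Guzm\'an, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.
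\bibitem{foster} D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.
\bibitem{freedman} D. A. Freedman. A note on screening regression equations. \emph{Amer. Statist.}, 1983.
\bibitem{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.
\bibitem{gribelyuk} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem{hardtrothblum} M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{hardtullman} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem{hassibi} B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.}, 1996.
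\bibitem{livni} R. Livni. Making progress based on false discoveries. \emph{ITCS}, 2024.
\bibitem{lyu} X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem{lv} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{mei} S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 2018.
\bibitem{minsker} S. Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 2015.
\bibitem{nissim} K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018.
\bibitem{steinke} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
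\bibitem{upadhyay} A. Upadhyay, A. Fazla, and A. Hashemi. Beyond bounded variance: Variance-reduced normalized methods for nonconvex optimization under Blum-Gladyshev noise. arXiv:2605.15314, 2026.
\bibitem{wu} W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.
\bibitem{zrnic} T. Zrnic and M. Hardt. Natural analysts in adaptive data analysis. \emph{ICML}, 2019.
\end{thebibliography}

\appendix
\section{Proofs for Section \ref{sec:lower}}
We use one standard fact. Two random signs with means $\pm\theta$, where $\theta\le1/2$, have Kullback-Leibler divergence at most $3\theta^2$. By Pinsker's inequality, distinguishing them with success probability $2/3$ takes at least $2/(27\theta^2)$ samples.

\subsection{Proof of Theorem \ref{thm:lb}}\label{app:lb}
\begin{proof}
The instances depend on one coordinate, so take $p=1$ and $x_0=0$. Let $D=\Delta/(12\epsilon)$ and $\chi(u)=\max\{0,\min\{u,1\}\}$, and define
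\begin{equation}
s(x)=\frac{b_v+B_vD\chi(x/D)}3,\qquad \theta=\frac{2\epsilon}{s(D)},\qquad g(x,\xi)=-4\epsilon+8\epsilon\,\chi\Big(\frac xD-1\Big)+\xi s(x).
\end{equation}
Then $\theta\le72\epsilon/(b_v+B_v\Delta/\epsilon)\le1/2$. In the two instances, $\xi$ is a random sign with mean $\pm\theta$, and $\tilde f(x,\xi)=\int_0^xg(u,\xi)\,du$. Call the risks $f_\pm$. The noise is at most $2s(x)\le(B_v^2x^2+b_v^2)^{1/2}$ in absolute value, so Assumption~\ref{as:oracle} holds with $r=\infty$.

We have $|f_\pm'|\le6\epsilon$. The derivative $f_\pm'$ has slope at most $2\epsilon/D$ in absolute value on $[0,D]$, has slope $8\epsilon/D\le L$ on $[D,2D]$, and is constant on each remaining half-line. It is at most $-2\epsilon$ for $x\le D$ and at least $2\epsilon$ for $x\ge2D$. Hence the initial gap is at most $12\epsilon D=\Delta$.

The $\epsilon$-stationary sets of $f_+$ and $f_-$ are $[9D/8,11D/8]$ and $[13D/8,15D/8]$. Their open neighborhoods of radius $D/8=\Delta/(96\epsilon)$ are disjoint. A successful algorithm therefore identifies the sign of $\E\xi$, which requires $n\ge2/(27\theta^2)=\Omega(\sigma^2/\epsilon^2)$.
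\end{proof}

\subsection{Proof of Proposition \ref{prop:erm}}\label{app:erm}
\begin{proof}
Let $d=p-1$ and $\kappa=1/(8n^3)$, and let $\xi$ be uniform on $\{\pm1\}^d$. For $x=(u,y)\in\R^d\times\R$, define
\begin{equation}
\tilde f(x,\xi)=\frac\kappa2\|u\|^2+\frac{y^2}2-\frac{\langle\xi,u\rangle}{\sqrt d}-\tanh(y)\sin\big(\kappa\sqrt n\langle\xi,u\rangle\big).
\end{equation}
By symmetry, $f(x)=\frac\kappa2\|u\|^2+\frac12y^2$. The noise has norm at most $1+\kappa\sqrt{nd}\le9/8$ in $u$ and at most $1$ in $y$, so $b_v=2$ is valid.

Let $\bar\xi$ be the sample mean. At an empirical stationary point, $\|\kappa u-\bar\xi/\sqrt d\|\le\kappa\sqrt{nd}$. Thus $\kappa\sqrt n\langle\xi_i,u\rangle$ is within $\kappa nd\le\frac18\sqrt{d/n}$ of
\[
\sqrt{n/d}\,\langle\xi_i,\bar\xi\rangle=\sqrt{d/n}+X_i,\qquad X_i=(nd)^{-1/2}\sum_{l\ne i}\langle\xi_i,\xi_l\rangle .
\]
Put $Y=\frac1n\sum_i\sin(\sqrt{d/n}+X_i)$. Stationarity in $y$ gives $|y|\le1$, and then $|y|\ge(Y-\frac18\sqrt{d/n})/\cosh^2(1)$. Each $X_i$ is symmetric with $\E X_i^2\le1$, so
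\[
\E Y=\sin(\sqrt{d/n})\,\E\cos X_1\ge0.42\sqrt{d/n}.
\]
The claim follows from $\|\nabla f(x)\|\ge|y|$ and $\cosh^2(1)<2.4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lbmem}}\label{app:lbmem}
\begin{proof}
One query about a sign with mean $\pm2\alpha$ gives $n=\Omega(\alpha^{-2})$. For the second term, let $\pi=(40\alpha)^{r^*}$, and suppose that $n\pi\le u$ for a positive integer $u$. We defeat the mechanism with $k'=3600u^2$ queries and $\mathcal O(u\log(2u))$ bits. Taking the largest $u$ permitted by $k$ and $M$ then proves the theorem.

Let $N=10^4u$. The distribution $P$ gives mass $\pi/N$ to each of $1,\dots,N$, and the remaining mass to $0$. The analyst stores integer scores $s_1,\dots,s_N$, initially zero, and calls $i$ active while $|s_i|<1200u$. In round $t$ it draws $\theta_t$ uniformly from $[-1,1]$, followed by independent signs $c_t',c_{t,1},\dots,c_{t,N}$ with mean $\theta_t$. Its query equals $\pi^{-1/r}c_{t,i}$ at active $i$ and zero elsewhere, so $\|q_t\|_{L^r}\le1$. With $b_t\in\{\pm1\}$ the sign of $a_t$, it adds $b_t(c_{t,i}-c_t')$ to each active score. All scores satisfy $|s_i|\le1200u+1$, which gives the memory bound.

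Let $I$ be the set of nonzero points in the sample, so that $\E|I|\le u$. Given the sample, the score of any $i\notin I$ is a martingale with second moment at most $2k'$. It becomes inactive with probability at most $2k'/(1200u)^2=1/200$. Since $Pq_t=\frac{40\alpha}N\sum_{i\text{ active}}c_{t,i}$,
\[
\E\Big|\frac{Pq_t}{40\alpha}-\theta_t\Big|\le\frac1{\sqrt N}+\frac uN+\frac1{200}\le0.02 .
\]
If the mechanism is accurate, it follows that $\E\min\{|a_t/(40\alpha)-\theta_t|,1\}\le0.1+0.025+0.02\le0.15$. We always have $\theta_tb_t\ge|\theta_t|-2\min\{|a_t/(40\alpha)-\theta_t|,1\}$, so $\E[\theta_tb_t]\ge0.2$.

Condition on the sample, the mechanism's coins and the previous rounds. Then $b_t$ is a function of the signs $c_{t,i}$ with $i\in I$ active. Let $H(\theta)$ be its mean given $\theta_t=\theta$. Differentiating the product distribution gives
\[
(1-\theta^2)H'(\theta)=\E\Big[b_t\sum_{i\in I\text{ active}}(c_{t,i}-\theta)\ \Big|\ \theta_t=\theta\Big].
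\]
The right side is the conditional mean of the increment of $\sum_{i\in I}s_i$. Integration by parts gives $\E[(1-\theta_t^2)H'(\theta_t)]=2\E[\theta_tb_t]\ge0.4$. Summing over the rounds yields $1440u^2\le\E\sum_{i\in I}s_i\le u(1200u+1)$, a contradiction.
\end{proof}

\section{Proofs for Section \ref{sec:upper}}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Clipping changes the mean of a query by at most $A^{1-r}=\alpha/2$, and does not change it when $r=\infty$. From now on $q$ denotes a clipped query, so $|q|\le A$ and $Pq^2\le1$.

We analyze one attempt, conditionally on everything before it. The analyst's initial round and state are then fixed. A \emph{step} is one pass through the repeat loop, and its \emph{height} is the value of $h$. We draw the variable $\Gamma$ for each step index in advance. In each step, $e_j=v_j-Pq$ denotes the error of layer $j$ before the update, so $d_j=e_j-e_{j+1}$. We always have $|e_j|\le3A$ and $|d_j|\le4A$.

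There are at most $W_h$ steps of height $h$; for $h=0$ this holds because $k\le W_0$. Thus the attempt has at most $2^J$ steps. For $j\le J-1$, say that a step \emph{touches} layer $j$ if its height is at least $j-1$. The resets of layer $j$ divide the attempt into \emph{$j$-epochs}, each containing at most $M$ steps that touch layer $j$. Furthermore,
\begin{equation}\label{eq:counts}
\#\{\text{steps touching layer }j\}\le\sum_{h\ge j-1}W_h\le4W_j,\qquad
\#\{\text{resets of layer }j\}\le\sum_{i\ge j}\frac{4W_i}M\le\frac{8W_j}M .
\end{equation}

Let $\psi(u)=\int_0^uw$, and define the potential
\begin{equation}
\Phi_j(\lambda)=\hat P_j\psi(\lambda)-P\lambda .
\end{equation}
The function $\psi$ has a $1$-Lipschitz derivative, and it satisfies $|\psi(u)|\le2|u|$ and $\psi(u)-u\ge u^2/(2\max\{1,|u|\})$.

We use Bernstein's inequality in the following form. For independent copies of a variable with variance at most $V$ that stays within $R$ of its mean, each one-sided deviation of the average of $m$ copies exceeds $\sqrt{2Vb/m}+2Rb/(3m)$ with probability at most $e^{-b}$.

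\begin{lemma}\label{lem:fixed}
For a fixed bounded function $\lambda$ and $b>0$, with probability at least $1-e^{-b}$,
\begin{equation}\label{eq:floor}
-\Phi_j(\lambda)\le7(1+\|\lambda\|_\infty)\,b/m .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda=\max\{1,\|\lambda\|_\infty\}$. Apply Bernstein's inequality to $\psi(\lambda)$ with $V=4P\lambda^2$ and $R=4\Lambda$. This gives
\[
-\Phi_j(\lambda)=(P-\hat P_j)\psi(\lambda)-P[\psi(\lambda)-\lambda]\le\sqrt{\frac{8bP\lambda^2}m}+\frac{8\Lambda b}{3m}-\frac{P\lambda^2}{2\Lambda}\le\Big(4+\frac83\Big)\frac{\Lambda b}m .\qedhere
\]
\end{proof}

The next lemma is where the memory bound and the nested resets are used.

\begin{lemma}\label{lem:good}
There is an event $\mathcal G$ of probability at least $1-\beta_0$ on which the following hold.
\begin{enumerate}[label=(\alph*)]
\item In every step, $\hat P_jq^2\le2$ for all $j$.
\item In every step, $|e_J|\le\gamma$.
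\item Let $j\le J-1$, and consider a $j$-epoch with $c$ steps that touch layer $j$. The final value of $\lambda_j$ in this epoch, before any reset, satisfies \eqref{eq:floor} with $b=\ell c$ if the epoch is the first, and with $b=M+\ell c$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each part fails with probability at most $\beta_0/3$.

(a) The analyst has at most $k2^M$ possible queries. For each of them and each block, the Chernoff bound gives $\mathbb P(\hat P_jq^2>2)\le e^{-m/(3A^2)}$. Since $A\le1/\gamma$, we have $m/(3A^2)\ge M+\ell$. A union bound gives $Jke^{-\ell}\le\beta_0/3$.

(b) Consider a shadow run that never regards link $J-1$ as violated, and that stops as soon as it draws height $J-1$. It does not depend on $\mathcal S_J$. The actual attempt agrees with it until the attempt's first step of height $J-1$. That step is the last, because $W_{J-1}=1$. So every query handled in the attempt is among the at most $k$ queries of the shadow run. By Bernstein's inequality, all of these satisfy $|(\hat P_J-P)q|\le\sqrt{2\ell/m}+4A\ell/(3m)\le\gamma$, except with probability $2ke^{-\ell}\le\beta_0/3$.

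(c) Fix $j$. Condition on $\mathcal S_1,\dots,\mathcal S_{j-1}$ and on all the variables $\Gamma$, which are independent of $\mathcal S_j$. If $c=0$, then $\lambda_j=0$ and there is nothing to prove.

Describe a $j$-epoch by a \emph{record}, which has one message for each step that touches layer $j$. The message contains the step index and the starting link $i$, with $i=0$ for an answer. It also contains $[d_{j-1}]$ and $[d_j]$, where $[d_0]$ stands for $[v_1]$. Each of these two numbers takes at most $9\gamma^{-3}$ values, so there are at most $Z$ possible messages. Unless the epoch is the first, the record also contains the step index, the round and the analyst's state at the start of the epoch. For $c\ge1$, the number of records with $c$ messages is thus at most $Z^{3c}$ for a first epoch and at most $2^MZ^{3c}$ for a later one.

The record determines the final $\lambda_j$ as a function on $\Xi$. To see this, start from $\lambda_1=\dots=\lambda_j=0$ and $c_1=\dots=c_j=0$, which is correct because the resets are nested. Then simulate the analyst and these variables up to the last message.
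\begin{itemize}[leftmargin=*]
\item A step without a message has height at most $j-2$. It starts at the highest violated link among $1,\dots,j-2$, or it is an answer if none of these is violated. The entire step can be computed from the first $j-1$ layers and $\Gamma$.
\item In a step with a message, the starting link and $\Gamma$ determine the height. The updates of $\lambda_1,\dots,\lambda_{j-2}$ can be computed from the first $j-1$ layers. The updates of $\lambda_{j-1}$ and $\lambda_j$, and the answer when $j=1$, are determined by the message and the current query.
\end{itemize}
In both cases the height determines the counters, and hence the resets of the lower layers. The simulation never uses $\mathcal S_j,\dots,\mathcal S_J$.

Each record therefore defines a bounded function that is independent of $\mathcal S_j$. We assign the zero function to inconsistent records. Apply Lemma~\ref{lem:fixed} to every record with the stated $b$. Summed over $j$, the failure probability is at most $2J\sum_{c\ge1}(Z^3e^{-\ell})^c\le\beta_0/3$.
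\end{proof}

Let $\mathcal T_j$ be the set of steps that train link $j$, so that $|\mathcal T_j|\le W_j$.

\begin{lemma}\label{lem:energy}
For each $j\le J-1$,
\begin{equation}
\E\sum_{\mathcal T_j}\Big(e_j^2-e_{j+1}^2+\frac{d_j^2}4\Big)\le109\gamma^2W_j .
\end{equation}
\end{lemma}
\begin{proof}
Work first on $\mathcal G$. By the smoothness of $\psi$ and part (a), a step in $\mathcal T_j$ changes $\Phi_j(\lambda_j)$ by at most $-\frac14[d_j]e_j+\frac1{16}[d_j]^2$. Sum this over the steps of $\mathcal T_j$ in one $j$-epoch. The potential starts at zero, and at the end $\|\lambda_j\|_\infty\le\frac A4\sum|[d_j]|$. Part (c) gives
\begin{equation}\label{eq:epoch}
\sum\Big([d_j]e_j-\frac{[d_j]^2}4\Big)\le\frac{28b}m+\frac{7Ab}m\sum|[d_j]|\le\frac{28b}m+\gamma\sum|d_j| ,
\end{equation}
where we used $b\le2\ell M$ and $m\ge14A\ell M/\gamma$.

Part (a) also gives $|e_j|\le2\sqrt2+1\le4$, so $[d_j]e_j\ge d_je_j-4\gamma^2$. In addition,
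\[
d_je_j=\tfrac12(e_j^2-e_{j+1}^2+d_j^2),\qquad [d_j]^2\le d_j^2,\qquad \gamma|d_j|\le\tfrac18d_j^2+2\gamma^2 .
\]
Substituting these into \eqref{eq:epoch} yields
\[
\sum\Big(e_j^2-e_{j+1}^2+\frac{d_j^2}4-12\gamma^2\Big)\le\frac{56b}m .
\]
By \eqref{eq:counts}, the values of $b$ over all $j$-epochs add up to at most $8W_j+4\ell W_j\le12\ell W_j$. Since $m\ge8\ell/\gamma^2$, the sum in the lemma is at most $(12+84)\gamma^2W_j$ on $\mathcal G$. Outside $\mathcal G$ it is at most $13A^2W_j$. The claim follows from $A^2\beta_0\le\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:abort}
The probability that the attempt reaches $V_j=W_j$ for some $j$ is at most $1/2$.
\end{lemma}
\begin{proof}
Let $N_j$ be the number of steps that start at link $j$. For $j\le J-1$, define
\[
\nu_j=\frac{\E N_j}{W_j},\qquad E_j=\frac1{W_j}\E\sum_{\mathcal T_j}e_j^2,\qquad\text{and set}\quad E_J=\E\sum_{\mathcal T_{J-1}}e_J^2 .
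\]
Since $|\mathcal T_{J-1}|\le1$, Lemma~\ref{lem:good}(b) gives $E_J\le\gamma^2+9A^2\beta_0\le10\gamma^2$.

The errors and the starting link $i$ of a step are independent of that step's $\Gamma$. Given them, the step trains link $j\in\{i,\dots,J-1\}$ with probability $2^{i-j}$. This has two consequences. First,
\begin{equation}\label{eq:visits}
\frac{\E|\mathcal T_j|}{W_j}=\sum_{i\le j}\frac{2^{i-j}\,\E N_i}{W_j}=\sum_{i\le j}\nu_i .
\end{equation}
Second, for $j\le J-2$,
\[
\E\sum_{\mathcal T_j}e_{j+1}^2=2\,\E\sum_{\mathcal T_j\cap\mathcal T_{j+1}}e_{j+1}^2\le2W_{j+1}E_{j+1}=W_jE_{j+1}.
\]
For $j=J-1$, the left side equals $W_jE_{j+1}$ by definition.

Every step that starts at link $j$ lies in $\mathcal T_j$ and has $d_j^2>\tau^2$. Lemma~\ref{lem:energy} therefore gives $\tau^2\nu_j/4\le E_{j+1}-E_j+109\gamma^2$. These inequalities telescope to $\sum_j\nu_j\le436J\gamma^2/\tau^2$. By Markov's inequality and \eqref{eq:visits}, the probability in question is at most
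\[
\sum_{j\le J-1}\frac{\E|\mathcal T_j|}{W_j}\le\frac{436J^2\gamma^2}{\tau^2}=\frac{436}{900}<\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An answer is given only when no link is violated. On $\mathcal G$, it satisfies
\[
|[v_1]-Pq|\le\gamma^2+(J-1)\tau+\gamma\le J\tau=\alpha/2 .
\]
Together with the clipping bias, the error is at most $\alpha$. There are $R=\lceil\log_2(2/\beta)\rceil$ attempts. By Lemma~\ref{lem:abort}, they are all exhausted with probability at most $2^{-R}\le\beta/2$. The event $\mathcal G$ fails in some attempt with probability at most $R\beta_0\le\beta/2$.

The sample size is $n=RJm$. The stated bound follows from $\ell=\mathcal O(\log(k/(\alpha\beta)))$ and $A/\alpha\le2\alpha^{-r^*}$. Each attempt has at most $2^J\le8k$ steps, and each step costs $\mathcal O(Jm)$ operations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
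As in \cite{fgv}, we pass from vectors to scalars through Kashin's representation.

\begin{lemma}[Kashin's Representation; see \cite{lv}]\label{lem:kashin}
There is an absolute constant $C_K\ge1$ with the following property. For every $p$ there is a matrix $U\in\R^{p\times2p}$ with $UU^\top=I$ such that every $v\in\R^p$ can be written as $v=Ua$ with $\|a\|_\infty\le C_K\|v\|/\sqrt p$.
\end{lemma}

Let $a(v)$ be the representation of least Euclidean norm among these. It is a measurable function of $v$ and solves a convex quadratic program.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Set
\[
\eta=\frac\epsilon{2L},\quad T=\Big\lfloor\frac{8L\Delta}{\epsilon^2}\Big\rfloor,\quad D=\frac{4\Delta}\epsilon,\quad \bar\sigma=\epsilon+b_v+B_vD\le4\sigma,\quad \alpha=\frac\epsilon{24C_K\bar\sigma}.
\]

\noindent\textbf{The method.} From $\mathcal O(\bar\sigma^2\epsilon^{-2}\log(2/\beta))$ separate samples, the geometric median of means \cite{minsker} gives $\hat g_{-1}$ with $\|\hat g_{-1}-\nabla f(x_0)\|\le\epsilon$, except with probability $\beta/2$. Condition on such a value. For $s=0,\dots,T$, send the $2p$ queries
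\begin{equation}\label{eq:queries}
q_i(\xi)=\frac{\sqrt p}{C_K\bar\sigma}\,a_i\big(g(x_s,\xi)-\hat g_{s-1}\big)
\end{equation}
to LASAGNA, run with accuracy $\alpha$ and failure probability $\beta/2$. Clip the answers to $[-1,1]$ and round them toward zero to multiples of $\alpha$. With $y\in\R^{2p}$ the resulting vector, put $\hat g_s=\hat g_{s-1}+C_K\bar\sigma p^{-1/2}Uy$. If $\|\hat g_s\|\le7\epsilon/8$, return $x_s$. Otherwise round the coordinates of $\hat g_s/\|\hat g_s\|$ toward zero to multiples of $1/(8\sqrt p)$, call the result $u_s$, and set $x_{s+1}=x_s-\eta u_s$.

\medskip\noindent\textbf{The memory.} Whatever the answers are, $x_s-x_0$ is specified by $p$ integers of size at most $8\sqrt p\,T$. Likewise, $\hat g_{s-1}-\hat g_{-1}$ and the answers received so far in iteration $s$ are specified by $4p$ integers of size at most $(T+1)/\alpha$. Including a flag for termination, the method has $M=\mathcal O(p\log(p(T+2)/\alpha))$ bits of state and asks at most $k=2p(T+1)$ queries.

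Call a state \emph{valid} if $\|x_s-x_0\|\le D$ and $\|\hat g_{s-1}-\nabla f(x_s)\|\le\epsilon$. In a valid state, Assumption~\ref{as:oracle} and Lemma~\ref{lem:kashin} give $\|q_i\|_{L^r}\le1$. For the analysis, replace the query by zero in invalid or terminated states. This yields an $(M,k,r)$-analyst. By Theorem~\ref{thm:main}, all of its answers are $\alpha$-accurate except with probability $\beta/2$, and the sample size is \eqref{eq:n}. We show that on this event every visited state is valid, so the replacement has no effect on the run.

\medskip\noindent\textbf{The descent.} The initial state is valid. In a valid state, each $y_i$ is within $2\alpha$ of $Pq_i$, so
\[
\|\hat g_s-\nabla f(x_s)\|\le C_K\bar\sigma p^{-1/2}\cdot2\alpha\sqrt{2p}\le\epsilon/8 .
\]
If the method returns $x_s$, then $\|\nabla f(x_s)\|\le\epsilon$. Otherwise $\|\hat g_s\|\ge\frac78\max\{\epsilon,\|\nabla f(x_s)\|\}$. Also $\|u_s\|\le1$ and $\langle\hat g_s,u_s\rangle\ge\frac78\|\hat g_s\|$. By smoothness,
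\begin{equation}\label{eq:descent}
f(x_s)-f(x_{s+1})\ge\eta\Big(\frac78\|\hat g_s\|-\frac\epsilon8-\frac\epsilon4\Big)\ge\frac\eta4\max\{\epsilon,\|\nabla f(x_s)\|\}.
\end{equation}
Summing over the iterations so far gives $(s+1)\eta\epsilon/4\le\Delta$. Hence $s+1\le T$ and $\|x_{s+1}-x_0\|\le(s+1)\eta\le D$. Moreover, $\|\hat g_s-\nabla f(x_{s+1})\|\le\epsilon/8+L\eta\le\epsilon$, so the next state is valid. The method therefore returns an $\epsilon$-stationary point by iteration $T$. Each iteration evaluates $g$ at most once on each sample.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pl}}\label{app:pl}
\begin{proof}
Run the method above with gradient accuracy $\epsilon'=\sqrt{2\mu\epsilon}$, which suffices by Assumption~\ref{as:pl}. Write $\Delta_s=f(x_s)-\inf f$. By \eqref{eq:descent},
\[
\sqrt{\Delta_s}-\sqrt{\Delta_{s+1}}\ge\frac{\Delta_s-\Delta_{s+1}}{2\sqrt{\Delta_s}}\ge\frac{\eta\sqrt{2\mu}}8 .
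\]
The trajectory therefore has length at most $6\sqrt{\Delta/\mu}$, and the preceding proof goes through with this value of $D$. Then $(\bar\sigma/\epsilon')^2=\mathcal O(\nu)$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}\label{app:lip}
\begin{proof}
Let $\delta'=\min\{\delta,\Delta/G,\Delta/\epsilon\}$ and $\bar f(x)=\E f(x+\delta'u)$, where $u$ is uniform on the unit ball. Then $\nabla\bar f(x)=\E\nabla f(x+\delta'u)$, so every $\epsilon$-stationary point of $\bar f$ is $(\delta,\epsilon)$-Goldstein stationary for $f$. The divergence theorem gives $\nabla\bar f(x)=\frac p{\delta'}\E[f(x+\delta'\omega)\,\omega]$ with $\omega$ uniform on the unit sphere. Thus $\bar f$ is $(pG/\delta')$-smooth. Its initial gap is at most $\Delta+G\delta'\le2\Delta$.

Let $r'=\min\{r,2+\ln(\sigma/\epsilon)\}$. Attach to each sample independent points $u_1,\dots,u_N$, uniform on the unit ball, and use the oracle $\frac1N\sum_lg(x+\delta'u_l,\xi)$. It is unbiased for $\nabla\bar f(x)$, because $f$ is differentiable almost everywhere. By the bounded differences inequality, $\frac1N\sum_l\nabla f(x+\delta'u_l)-\nabla\bar f(x)$ has $L^{r'}$ norm $\mathcal O(G\sqrt{r'/N})$. This is at most $\epsilon$ for some $N=\mathcal O(1+r'G^2/\epsilon^2)$. By Minkowski's inequality, the total noise has $L^{r'}$ norm at most
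\[
B_v(\|x-x_0\|+\delta')+b_v+\epsilon\le B_v\|x-x_0\|+\sigma .
\]
So Assumption~\ref{as:oracle} holds for $\bar f$ with moment $r'$ and constants $\sqrt2B_v$ and $\sqrt2\sigma$. The new noise level \eqref{eq:sigma} is at most $6\sigma$, and $(\sigma/\epsilon)^{r'/(r'-1)}\le e\,(\sigma/\epsilon)^{r^*}$. Theorem~\ref{thm:smooth} now gives the first claim.

Suppose next that $f$ is $\rho$-weakly convex. Let $x$ be $(\delta,\epsilon)$-Goldstein stationary with $\delta=\min\{\epsilon^2/(\rho G),\epsilon/\rho\}$. Let $\hat x$ attain the minimum that defines $\varphi(x)$, and put $D=\|\hat x-x\|$. For $\|y-x\|\le\delta$ and $v\in\partial f(y)$, weak convexity and Lipschitz continuity give
\[
f(\hat x)\ge f(y)+\langle v,\hat x-y\rangle-\frac\rho2\|\hat x-y\|^2\ge f(x)+\langle v,\hat x-x\rangle-2G\delta-\rho D^2-\rho\delta^2 .
\]
Taking a convex combination of such $v$ with norm at most $\epsilon$, we obtain $f(\hat x)\ge f(x)-\epsilon D-\rho D^2-3\epsilon^2/\rho$. The problem that defines $\varphi(x)$ is $\rho$-strongly convex, so $f(\hat x)+\frac32\rho D^2\le f(x)$. Together these give $(\rho D)^2\le2\epsilon\rho D+6\epsilon^2$, and hence $\|\nabla\varphi(x)\|=2\rho D\le8\epsilon$. Replacing $\epsilon$ by $\epsilon/8$ proves the second claim.
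\end{proof}
\end{document}
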